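\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}

\begin{document}

\title{The fastest consensus that a sparse connectivity graph can guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear cooperative system of $N$ agents converges to consensus if the arrows of a graph with a globally reachable node receive a fixed amount of service in each time window. All other connections may have arbitrary weights in $[0,1]$. Known estimates of the convergence time depend on the length of the graph. We ask which graph guarantees the fastest convergence, when each agent can be guaranteed at most $k\geq2$ listeners.

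For a fixed window and level of service, we prove that the optimal time is
$$N^{(2-\sqrt3)\log_k N+(1-1/\sqrt3)\log_k\ln N+O(1)},$$
uniformly in $N$ and $k$. For fixed $k$, it is attained with high probability by the union of $k$ random permutations. Balanced trees and de Bruijn graphs have asymptotically minimal length, but they only guarantee $N^{(1+o(1))\log_kN}$.
\end{abstract}

\section{Introduction and main results}

Cooperative systems describe groups of agents, each of which moves towards those that it can hear. When connections vary in time, the basic first-order model is
\begin{equation}\label{e-ODE}
\dot x_i(t)=\frac1N\sum_{j=1}^N M_{ij}(t)\,\big(x_j(t)-x_i(t)\big),\qquad i\in V:=\{1,\ldots,N\}.
\end{equation}
Here $N\geq 3$, $x_i(t)\in\R^d$, and the weights $M_{ij}:[0,+\infty)\to[0,1]$ are measurable. Consensus is reached when the diameter $\D(t):=\max_{i,j}|x_i(t)-x_j(t)|$ tends to zero.

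The connections that can be relied on are recorded in a directed graph $G$ on $V$, without loops. An arrow $i\to j$ means that $i$ listens to $j$. Throughout the article we fix a window $T>0$ and a level of service $\mu\in(0,1]$.

\begin{definition}[Guaranteed consensus time]
The weights $M_{ij}$ are \emph{admissible for $G$} if
$$\frac1T\int_{nT}^{(n+1)T}M_{ij}(t)\,dt\geq\mu\qquad\text{for all arrows $i\to j$ of $G$ and all integers $n\geq0$.}$$
We denote by $\tau(G)$ the infimum of the times $t$ such that $\D(t)\leq\frac12\D(0)$ for all admissible weights and all initial data.
\end{definition}

In the language of Ancona, Bentaibi and Rossi \cite{ABR}, admissibility says that $G$ is contained in the $(T,\mu)$-connectivity graph at all times $nT$. Nothing is required of the other pairs of agents: they may be connected or not.

Moreau \cite{Moreau} proved exponential convergence under a condition of this kind, when $G$ has a globally reachable node. The estimate was made explicit in \cite[Theorem 1]{ABR}. Let $d^*$ be the length of $G$, i.e.\ the largest distance to that node. Then in time $d^*T$ the diameter is multiplied by at most
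\begin{equation}\label{e-ABR}
1-\frac12\Big(\frac{\mu T}{N+\mu T}\Big)^{d^*}e^{-2d^*T},\qquad\text{so that}\qquad \tau(G)\leq N^{d^*}e^{O(d^*)}.
\end{equation}

This leads to a design problem. The star has length $1$, but one agent must serve all the others. Suppose instead that each agent can be guaranteed at most $k$ listeners, and let $\G(N,k)$ be the set of graphs on $V$ with all in-degrees at most $k$. \emph{How small can $\tau(G)$ be for $G\in\G(N,k)$, and should one choose the graph of smallest length?}

We set
$$L:=\log_kN,\qquad \ell:=\log_k\ln N,\qquad F:=(2-\sqrt3)\,L+\Big(1-\frac1{\sqrt3}\Big)\,\ell .$$
The smallest length in $\G(N,k)$ is $L+O(1)$, attained by the balanced tree. Thus the best bound that \eqref{e-ABR} provides is $N^{L+O(1)}$. Our main result gives the optimum up to a polynomial factor; the leading constant is $2-\sqrt3\approx0.268$.

To state it, let $\pi_1,\ldots,\pi_k$ be independent uniform permutations of $V$. We denote by $G_{N,k}$ the graph with arrows $i\to\pi_\nu(i)$, where loops and repetitions are discarded. Its in-degrees and out-degrees are at most $k$.

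\begin{theorem}[Main result -- optimal sparse graphs]\label{t-main}
There is $C=C(T,\mu)$ such that, for all $N\geq3$ and $k\geq2$,
$$N^{F-C}\leq\min_{G\in\G(N,k)}\tau(G)\leq N^{F+C}.$$
Moreover, there are absolute constants $C_1,c$ with the following properties.
\begin{itemize}
\item[(a)] For each $G\in\G(N,k)$ there are constant weights $M_{ij}\in\{0,1\}$, equal to $1$ on all arrows of $G$, and a solution of \eqref{e-ODE} with $\D(t)>\frac12\D(0)$ for all $t\leq N^{F-C_1}$.
\item[(b)] The probability that $\tau(G_{N,k})\leq N^{F+C}$ tends to $1$ as $N\to+\infty$, uniformly for $2\leq k\leq N^{1/c}$.
\end{itemize}
\end{theorem}

In particular, a time polynomial in $N$ can be guaranteed if and only if $k$ is at least a fixed positive power of $N$. Observe that no connection ever fails in (a). The delay is caused by additional connections.

The proof relies on a quantity that replaces the length. A \emph{cut} is a partition $(A,B)$ of $V$ into two nonempty sets. We denote by $\Nb_r(S)$ the set of nodes that can be reached from $S\subset V$ by a path of length at most $r$.

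\begin{definition}[Interiors]
For $A\subset V$ and $r\geq0$, let $A_r:=\{i:\Nb_r(\{i\})\subset A\}$. Let $m(A)$ be the number of integers $r\geq0$ with $A_r\neq\emptyset$. For $\theta>0$, define
$$P_\theta(A):=\prod_{r=0}^{m(A)-1}\big(\theta\,|A_r|\big),\qquad W_\theta(G):=\max_{\text{cuts }(A,B)}\min\{P_\theta(A),P_\theta(B)\},$$
with the convention that $P_\theta(A)=+\infty$ if $m(A)=+\infty$.
\end{definition}

\begin{theorem}[Main result -- estimates for a given graph]\label{t-W}
Let $K:=e^{2T}\big(1+\frac1{\mu T}\big)$. Every graph $G$ satisfies
$$\tau(G)\leq 3TN^2\,W_K(G).$$
If all out-degrees of $G$ are at most $k$, then also $\tau(G)\geq\frac1{8N}W_{1/(32k)}(G)$.
\end{theorem}

If $B$ contains a node that is within distance $d^*$ from every node, then $m(A)\leq d^*$. Hence
\begin{equation}\label{e-Wlength}
W_K(G)\leq(KN)^{d^*},
\end{equation}
and Theorem \ref{t-W} recovers the bound on $\tau(G)$ in \eqref{e-ABR}, up to a factor $N^2$.

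\begin{remark}[Origin of the constant]
The following picture guides the proof. Let $B$ be a ball of radius $L-y$ in a graph where balls grow by a factor $k$ at each step. Its interiors have sizes about $k^{L-y},\ldots,k,1$, with product about $k^{(L-y)^2/2}$. Most other nodes are at distance about $y$ from $B$, so the product for the complement is about $N^y=k^{Ly}$. The two products agree for $y=(2-\sqrt3)L$.
\end{remark}

Section \ref{s-coop} contains preliminary facts. Theorems \ref{t-main} and \ref{t-W} are proved in Section \ref{s-proof}. Section \ref{s-add} gives consequences for the algebraic connectivity and for nonlinear systems. Section \ref{s-ex} treats trees and de Bruijn graphs and discusses earlier work. Section \ref{s-concl} lists some remaining questions.

\section{Cooperative systems}\label{s-coop}

In this section, we recall the comparison principle and collect some elementary estimates.

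\subsection{Comparison and reduction to dimension one}

Solutions of \eqref{e-ODE} are understood in the Carath\'eodory sense. For $y\in\R^N$, we write $(\Lambda y)_i:=\frac1N\sum_jM_{ij}(t)(y_j-y_i)$. The following result is standard.

\begin{lemma}\label{l-comp}
Let $S\subset V$ and let $y,z:[t_0,t_1]\to\R^N$ be absolutely continuous. For $i\in S$, assume that $y_i(t_0)\leq z_i(t_0)$ and that $\dot y_i\leq(\Lambda y)_i$, $\dot z_i\geq(\Lambda z)_i$ almost everywhere. For $i\notin S$, assume that $y_i\leq z_i$ on $[t_0,t_1]$. Then $y_i\leq z_i$ on $[t_0,t_1]$ for all $i$.
\end{lemma}
\begin{proof}
Since $\frac1N\sum_jM_{ij}\leq1$, the functions $e^t(z_i-y_i)$, $i\in S$, solve a linear system with nonnegative coefficients, source terms and initial data. All its Picard iterates are nonnegative.
\end{proof}

For $d=1$, comparison with constants shows that $\max_ix_i$ is nonincreasing and $\min_ix_i$ is nondecreasing. For general $d$, the projection of a solution on a unit vector is a scalar solution with the same weights, and $\D(t)$ is the largest diameter of these projections. Thus $\D$ is nonincreasing and $\tau(G)$ does not depend on $d$. As in \cite{ABR}, we may then assume $d=1$.

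\subsection{Balls and interiors}

We have $A=A_0\supset A_1\supset\cdots$ and $A_{r+1}=(A_r)_1$. With the convention $A_{-1}:=V$, each arrow starting in $A_r$ ends in $A_{r-1}$. For a cut $(A,B)$, it holds
\begin{equation}\label{e-disjoint}
\Nb_r(A_r)\cap\Nb_s(B_s)=\emptyset\qquad\text{for all }r,s\geq0.
\end{equation}
We denote by $\Nb^-_r(S)$ the set of nodes from which $S$ can be reached in at most $r$ steps. For $G\in\G(N,k)$ with $k\geq2$, we have $|\Nb_r^-(S)|\leq2k^r|S|$. By double counting,
\begin{equation}\label{e-balls}
\sum_{i\in V}|\Nb_r(\{i\})|\leq2Nk^r.
\end{equation}

Since $(\ln x)^2\leq x\ln2$ for $x\geq1$, our parameters satisfy
\begin{equation}\label{e-elem}
0<\ell\leq L,\qquad \ell^2\leq L,\qquad 0<F\leq L,\qquad \theta^L\leq N^{\log_2\theta}\quad\text{for }\theta\geq1.
\end{equation}
Finally, let $f(E):=(2-\sqrt3)L+(1-1/\sqrt3)E$, so that $F=f(\ell)$. Expanding the square gives
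\begin{equation}\label{e-identity}
\tfrac12\big(L+E-f(E)\big)^2=Lf(E)+\tfrac16E^2 .
\end{equation}

\section{Proof of the main results}\label{s-proof}

In Section \ref{s-barrier} we build two barriers and prove Theorem \ref{t-W}. The problem then becomes combinatorial. In Section \ref{s-cut} we find a slow cut in each sparse graph. In Section \ref{s-random} we bound all cuts of the random graph. We conclude in Section \ref{s-end}.

\subsection{Barrier functions}\label{s-barrier}

The first estimate refines the one-step barrier estimate of \cite[Section 3.2]{ABR}. There, crossing an arrow costs a factor of order $N$. We apply the barrier to a whole set of agents, and only pay for the number of agents that lie below it.

\begin{proposition}[Left barrier]\label{p-left}
Let $x$ be a nonnegative solution of \eqref{e-ODE} with weights admissible for $G$. Let $S\subset V$ have $n\geq1$ elements, and let $t_0$ be a multiple of $T$. If $x_i(t_0)\geq\delta>0$ for all $i\notin S$, then
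$$x_i\big(t_0+T\lceil N/n\rceil\big)\geq\frac{\delta}{Kn}\qquad\text{for all }i\notin S_1.$$
\end{proposition}
\begin{proof}
For each $i\in S\setminus S_1$, choose an arrow $i\to j(i)$ with $j(i)\notin S$. Let $\gamma(t):=\delta e^{-n(t-t_0)/N}$ and $y_i:=\gamma\zeta_i$, where
$$\zeta_i(t):=\begin{cases}1&\text{for }i\notin S,\\ 1-\exp\big(-\frac1N\int_{t_0}^tM_{i,j(i)}(s)\,ds\big)&\text{for }i\in S\setminus S_1,\\ 0&\text{for }i\in S_1.\end{cases}$$
In the sum defining $(\Lambda y)_i$, each $j\in S$ contributes at least $-y_i/N$, and each $j\notin S$ contributes a nonnegative term. Hence $(\Lambda y)_i\geq-\frac nNy_i=\dot y_i$ for $i\notin S$ and for $i\in S_1$. For $i\in S\setminus S_1$ we keep the term $j(i)$, and get
$$(\Lambda y)_i\geq-\frac nNy_i+\frac1NM_{i,j(i)}\gamma(1-\zeta_i)=\dot y_i.$$
Since $y(t_0)\leq x(t_0)$, Lemma \ref{l-comp} gives $y\leq x$ for $t\geq t_0$.

At time $t_0+T\lceil N/n\rceil$ we have $\gamma\geq\delta e^{-2T}$. By admissibility, for $i\notin S_1$ we also have
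$$\zeta_i\geq1-e^{-\mu T/n}\geq\frac{\mu T}{n+\mu T}\geq\frac{\mu T}{n(1+\mu T)}.\qedhere$$
\end{proof}

The second barrier shows that this cost can really occur. We let each agent listen to the agents that lie deeper on its own side of a cut. To allow for large out-degrees, we use a function $\omega:V\to[1,+\infty)$ such that
\begin{equation}\label{e-omega}
\sum_{i\in V}\omega_i\leq2N,\qquad\sum_{j:\,i\to j}\omega_j\leq2k\,\omega_i\quad\text{for all }i.
\end{equation}
Let $U:=\{i:\omega_i\leq4\}$. Since $\sum_i(\omega_i-1)\leq N$, we have $|U|\geq2N/3$. Define
$$Q(A):=\prod_{r=1}^{m(A)-1}\max\Big\{1,\frac{|A_r\cap U|}{32k}\Big\},$$
with $Q(A):=+\infty$ if $m(A)=+\infty$.

\begin{proposition}[Right barrier]\label{p-right}
Assume \eqref{e-omega} and let $(A,B)$ be a cut. There are constant weights $M_{ij}\in\{0,1\}$, equal to $1$ on all arrows of $G$, such that the solution starting from $0$ on $A$ and from $1$ on $B$ satisfies
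$$\D(t)>\tfrac12\qquad\text{for all }t<\tfrac18\min\{Q(A),Q(B)\}.$$
\end{proposition}
\begin{proof}
The solution takes values in $[0,1]$. We choose the rows $i\in A$ of $M$ so that, whatever the other rows are,
\begin{equation}\label{e-trap}
\min_ix_i(t)\leq 2t/Q(A).
\end{equation}
The same choice for the rows in $B$, applied to $1-x$, then gives $\D(t)\geq1-2t/Q(A)-2t/Q(B)$, which proves the result.

If $m(A)=+\infty$, the set $\bigcap_rA_r$ is nonempty and no arrow leaves it. For $i\in A$ we set $M_{ij}=1$ only on the arrows of $G$. The agents of $\bigcap_rA_r$ stay at $0$, and \eqref{e-trap} holds.

Assume now that $m(A)<+\infty$. The numbers $n_r:=|A_r\cap U|$ are nonincreasing. Let $\bar r\geq0$ be the number of indices $r\geq1$ with $n_r\geq32k$. Set
$$\delta_0:=1,\qquad\delta_r:=\frac{4k}{n_r}\,\delta_{r-1}\quad(1\leq r\leq\bar r),\qquad\delta_{\bar r+1}:=0.$$
Then $\delta_{r+1}\leq\delta_r/8$ and $\delta_{\bar r}\leq1/Q(A)$. Define $h_i:=\delta_r\omega_i$ on $A_{r-1}\setminus A_r$ for $0\leq r\leq\bar r$, and $h_i:=0$ on $A_{\bar r}$. Thus $h_j\leq\delta_r\omega_j$ on the whole of $A_{r-1}$, for $0\leq r\leq\bar r+1$. We have two cases.
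\begin{itemize}
\item Let $i\in A_{r-1}\setminus A_r$ with $1\leq r\leq\bar r$. Set $M_{ij}=1$ exactly when $i\to j$ or $j\in A_r\cap U$. If $i\to j$, then $j\in A_{r-2}$ and $h_j\leq\delta_{r-1}\omega_j$. If $j\in A_r\cap U$, then $h_j\leq4\delta_{r+1}\leq h_i/2$. Therefore
$$N(\Lambda h)_i\leq\sum_{j:\,i\to j}h_j+\sum_{j\in A_r\cap U}(h_j-h_i)\leq2k\delta_{r-1}\omega_i-\tfrac12n_r\delta_r\omega_i=0.$$
\item Let $i\in A_{\bar r}$. Set $M_{ij}=1$ exactly when $i\to j$. These nodes $j$ lie in $A_{\bar r-1}$, so $(\Lambda h)_i\leq\frac1N\delta_{\bar r}\sum_j\omega_j\leq2\delta_{\bar r}$.
\end{itemize}
Hence $z_i(t):=h_i+2\delta_{\bar r}t$ satisfies $\dot z_i\geq(\Lambda z)_i$ on $A$, and $z_i\geq1$ on $B$. Lemma \ref{l-comp} gives $x\leq z$. Evaluating at a node of the nonempty set $A_{\bar r}$ proves \eqref{e-trap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-W}]
For the lower bound, take $\omega\equiv1$. Then $U=V$ and $P_{1/(32k)}(A)\leq NQ(A)$, so Proposition \ref{p-right} applies.

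For the upper bound, assume that $W:=W_K(G)$ is finite. Normalize a nonconstant initial datum so that $\min_ix_i(0)=0$ and $\max_ix_i(0)=1$. Let $A:=\{i:x_i(0)\leq\frac12\}$ and $B:=V\setminus A$.

Assume that $P_K(A)\leq W$. Apply Proposition \ref{p-left} successively to $S=A_0,\ldots,A_{m(A)-1}$, starting with $\delta=\frac12$. These sets decrease strictly, so there are at most $N$ steps, each of duration at most $NT$. At the end, all agents satisfy $x_i\geq1/(2W)$. If instead $P_K(B)\leq W$, apply the same argument to $B$ and $1-x$. In both cases
$$\D(N^2T)\leq\Big(1-\frac1{2W}\Big)\D(0).$$
Admissibility is preserved by time shifts that are multiples of $T$. Thus $\lceil2W\ln2\rceil\leq3W$ repetitions halve the diameter.
\end{proof}

\subsection{A slow cut in every sparse graph}\label{s-cut}

Let $G\in\G(N,k)$, and let $w_n(i)$ be the number of walks of length $n$ starting from $i$. At most $k^n$ such walks end at a given node, so $\sum_iw_n(i)\leq Nk^n$. We choose
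\begin{equation}\label{e-walks}
\omega_i:=\sum_{n\geq0}(2k)^{-n}w_n(i).
\end{equation}
Then $\omega_i\geq1$, $\sum_i\omega_i\leq2N$ and $\sum_{j:\,i\to j}\omega_j=2k(\omega_i-1)$. Hence \eqref{e-omega} holds.

We use two classical results about a finite family $(\xi_a)$ of independent Bernoulli variables.
\begin{itemize}
\item \emph{Harris' inequality} \cite{Harris}. The probability of an intersection of decreasing events is at least the product of their probabilities.
\item \emph{Lower tail for self-bounding functions} \cite{BLM}. Let $Z\geq0$ be a function of $(\xi_a)$, and let $Z^{(a)}$ be functions that do not depend on $\xi_a$. If $0\leq Z-Z^{(a)}\leq\Delta$ for all $a$ and $\sum_a(Z-Z^{(a)})\leq Z$, then
\begin{equation}\label{e-BLM}
\Prob\big(Z\leq\tfrac12\Exp Z\big)\leq\exp\big(-\Exp Z/(8\Delta)\big).
\end{equation}
\end{itemize}

\begin{proposition}\label{p-cut}
There is an absolute constant $C_0$ such that each $G\in\G(N,k)$, with $\omega$ given by \eqref{e-walks}, has a cut satisfying $\min\{Q(A),Q(B)\}\geq N^{F-C_0}$.
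\end{proposition}
\begin{proof}
Since $Q\geq1$ and $F\leq L$, we may assume that $L$ exceeds a large absolute constant. Then $N\geq2^L$ is large too. Set
$$p:=\lfloor F\rfloor,\qquad q:=\lfloor L+\ell-F\rfloor,\qquad s_0:=\lceil3\ell\rceil .$$
By \eqref{e-elem}, we have $1\leq p\leq L$ and $s_0\leq4\sqrt L<q\leq L-2$. Moreover, $k^{p+q}\leq N\ln N$ and $k^{s_0}\geq(\ln N)^3$.

\emph{Step 1: a random cut.} Let $U'$ be the set of nodes $j\in U$ with $w_n(j)\leq6Lk^n$ for all integers $0\leq n\leq L$. Each $n\geq1$ excludes at most $N/(6L)$ nodes, and $n=0$ excludes none. Thus $|U'|\geq N/2$.

Take independent Bernoulli variables $\xi_{s,j}$, for $s_0\leq s\leq q$ and $j\in U'$. Define $R_{s_0-1}:=\emptyset$ and
$$R_s:=\{j:\ i\to j\text{ for some }i\in R_{s-1}\}\cup\{j\in U':\xi_{s,j}=1\}.$$
We choose the parameters of these variables, by induction on $s$, so that
\begin{equation}\label{e-marg}
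\Prob(j\in R_s)\leq k^s/N\quad\text{for all $j$, with equality for }j\in U'.
\end{equation}
This is possible. Indeed, $j$ has in-degree at most $k$, so it belongs to the first set of the union with probability at most $k^s/N<1$. This event is independent of $\xi_{s,j}$, whose parameter can then be adjusted to give equality.

Let $B:=R_{s_0}\cup\cdots\cup R_q$ and $A:=V\setminus B$. A path of length $n\leq q-s$ from $R_s$ ends in $R_{s+n}$. Hence
\begin{equation}\label{e-RB}
R_s\subset B_{q-s}\qquad\text{for }s_0\leq s\leq q.
\end{equation}

\emph{Step 2: the interiors of $B$.} Let $Z_s:=|R_s\cap U'|$. By \eqref{e-marg}, $\Exp Z_s\geq k^s/2$. The set $R_s\cap U'$ is a union of deterministic sets, one for each pair $(s',j)$ with $s'\leq s$ and $\xi_{s',j}=1$. The set associated to $(s',j)$ consists of the endpoints in $U'$ of the walks of length $s-s'$ from $j$. It has at most $\Delta:=6Lk^{s-s_0}$ elements.

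Setting one variable to zero removes from the union only the points covered by its set alone. So $Z_s$ satisfies the hypotheses of \eqref{e-BLM}, and
$$\Prob(Z_s\leq k^s/4)\leq\exp\big(-k^{s_0}/(96L)\big)\leq\exp\big(-(\ln N)^2/144\big).$$
Let $\Omega$ be the event that $Z_s>k^s/4$ for all $s_0\leq s\leq q$. Since $N$ is large, $\Prob(\Omega)\geq1-N^{-98}$.

\emph{Step 3: the interiors of $A$.} Let $Y:=\prod_{r=1}^p|A_r\cap U|$. By \eqref{e-balls}, for each $r$ at least $2N/3-N/6=N/2$ nodes $i\in U$ satisfy $|\Nb_r(\{i\})|\leq12k^r$. Choose such a node $i_r$ for each $r=1,\ldots,p$. The union of the balls $\Nb_r(\{i_r\})$ has at most $24k^p$ nodes.

Each event $\{j\notin B\}$ is decreasing. By \eqref{e-marg} and $q\leq L-2$, its probability is at least $1-2k^q/N\geq\exp(-4k^q/N)$. Harris' inequality gives
$$\Prob(i_r\in A_r\text{ for all }r=1,\ldots,p)\geq\exp\big(-96k^{p+q}/N\big)\geq N^{-96}.$$
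Summing over the choices of $(i_1,\ldots,i_p)$, we find $\Exp Y\geq(N/2)^pN^{-96}\geq N^{p-97}$. Since $Y\leq N^p$, the complement of $\Omega$ contributes at most $N^{p-98}$ to this expectation. Hence some outcome in $\Omega$ satisfies $Y\geq N^{p-98}$. We fix this outcome; both $A$ and $B$ are then nonempty.

\emph{Step 4: conclusion.} Since $(32k)^p\leq k^{6L}=N^6$, we have $Q(A)\geq N^{p-104}\geq N^{F-105}$. By \eqref{e-RB} and the definition of $\Omega$,
$$Q(B)\geq\prod_{s=s_0}^{q-1}\frac{k^s}{128k}\geq N^{-8}\,k^{((q-1)^2-s_0^2)/2}.$$
Now $(q-1)^2\geq(L+\ell-F)^2-4L\geq2LF-4L$, by \eqref{e-identity}, and $s_0^2\leq16L$. Thus $Q(B)\geq N^{F-18}$.
\end{proof}

\subsection{Estimates for random connectivity graphs}\label{s-random}

In this section, we show that a single property of the graph controls all its cuts. We then verify this property for $G_{N,k}$.

\begin{definition}
Let $E\geq0$. A graph has property $(\mathrm S_E)$ if, for all nonempty $S,S'\subset V$ and all integers $r,s\geq0$,
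$$\Nb_r(S)\cap\Nb_s(S')=\emptyset\quad\Longrightarrow\quad r+s\leq E+\log_k\frac{N}{\min\{|S|,|S'|\}}.$$
\end{definition}

\begin{proposition}\label{p-count}
If $G$ has property $(\mathrm S_E)$, then $W_K(G)\leq K^{L+E+1}\,N^{f(E)+1+E^2/(3L)}$.
\end{proposition}
\begin{proof}
Fix a cut $(A,B)$ and let $H:=L+E$. For the nonempty interiors, write $a_r:=\log_k(N/|A_r|)$ and $b_s:=\log_k(N/|B_s|)$. These numbers lie in $[0,L]$. By \eqref{e-disjoint} and $(\mathrm S_E)$,
\begin{equation}\label{e-max}
\max\{a_r,b_s\}\geq r+s-E\qquad\text{for }0\leq r<m(A),\ 0\leq s<m(B).
\end{equation}
Taking $s=0$ or $r=0$ gives $m(A),m(B)\leq H+1$. Let $\sigma_A:=\log_kP_1(A)$ and $\sigma_B:=\log_kP_1(B)$. It remains to prove that
\begin{equation}\label{e-goal}
\min\{\sigma_A,\sigma_B\}\leq L+Lf(E)+E^2/3.
\end{equation}

We first choose an index $y$. If $a_r\geq r-E$ for all $r$ and $b_s\geq s-E$ for all $s$, let $y:=0$. Otherwise, after possibly exchanging $A$ and $B$, some $r$ satisfies $a_r<r-E$. Let $y$ be the largest such $r$. Then \eqref{e-max} with $r=y$ forces $b_s\geq y+s-E$ for all $s$.

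In both cases $0\leq y\leq H$. Set $u:=m(A)-1-y$ and $v:=m(B)-1$. By the choice of $y$, the numbers
$$\alpha_i:=a_{y+i}-(y+i-E)\quad(1\leq i\leq u),\qquad\beta_s:=b_s-(y+s-E)\quad(1\leq s\leq v)$$
are nonnegative. By \eqref{e-max}, each of the $uv$ pairs $(i,s)$ satisfies $s\leq\alpha_i$ or $i\leq\beta_s$. Counting these pairs gives
\begin{equation}\label{e-area}
\sum_i\alpha_i+\sum_s\beta_s\geq uv.
\end{equation}

We have $\log_k|A_{y+i}|=H-y-i-\alpha_i$ and $\log_k|B_s|=H-y-s-\beta_s$. Bounding the sizes of $A_0,\ldots,A_y$ and $B_0$ by $N$, we obtain
$$\sigma_A\leq(y+1)L+u(H-y)-\frac{u^2}2-\sum_i\alpha_i,\qquad\sigma_B\leq L+v(H-y)-\frac{v^2}2-\sum_s\beta_s.$$
We now use \eqref{e-area} and the inequality $z(H-y)-z^2/2\leq(H-y)^2/2$, with $z=v$ and with $z=u+v$. This gives
$$\sigma_B\leq L+\tfrac12(H-y)^2,\qquad\sigma_A+\sigma_B\leq(y+2)L+\tfrac12(H-y)^2.$$

If $y\geq f(E)$, the first estimate and \eqref{e-identity} prove \eqref{e-goal}. If $y\leq f(E)$, the second estimate gives $\min\{\sigma_A,\sigma_B\}\leq L+\psi(y)$, where $\psi(y):=\frac12Ly+\frac14(H-y)^2$. This function is convex, and
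$$\psi(f(E))=Lf(E)+\frac{E^2}{12},\qquad\psi(0)=Lf(E)+\frac{E^2}3-\frac14\Big((2-\sqrt3)L-\frac E{\sqrt3}\Big)^2.$$
Hence \eqref{e-goal} holds in this case too.
\end{proof}

We now turn to $G_{N,k}$. We reveal values of the permutations and of their inverses one at a time. Given the revealed values, each $\pi_\nu$ is uniform among the permutations that agree with them. We write $\Sigma_r(S):=\Nb_r(S)\setminus\Nb_{r-1}(S)$, with $\Nb_{-1}(S):=\emptyset$, and define $\Sigma^-_r(S)$ in the same way.

\begin{lemma}\label{l-growth}
There is an absolute constant $\varepsilon\in(0,\frac14]$ such that the following holds in $G_{N,k}$, with probability tending to $1$ as $N\to+\infty$, uniformly in $k\geq2$:
\begin{equation}\label{e-growth}
|\Sigma_r(S)|\geq\tfrac14k^r|S|\quad\text{and}\quad|\Sigma^-_r(S)|\geq\tfrac14k^r|S|\qquad\text{whenever }k^r|S|\leq\varepsilon N.
\end{equation}
\end{lemma}
\begin{proof}
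The inverse permutations have the same law, so we only treat $\Sigma_r$. Fix $S$ with $n\geq1$ elements and let $\rho:=N/n$. Let $\bar r$ be the largest integer with $k^{\bar r}\leq\varepsilon\rho$. We may assume $\bar r\geq1$, so that $\rho\geq2/\varepsilon$.

At stage $s=1,\ldots,\bar r$, reveal one by one the values $\pi_\nu(i)$ with $i\in\Sigma_{s-1}(S)$ and $1\leq\nu\leq k$. Call a step a \emph{collision} if its value lies in $S$ or has appeared before. Let $c_s$ be the number of collisions at stage $s$. Then $|\Sigma_s(S)|=k|\Sigma_{s-1}(S)|-c_s$, and hence
$$k^{-r}|\Sigma_r(S)|\geq n-\Xi\quad\text{for all }r\leq\bar r,\qquad\text{where }\Xi:=\sum_{s=1}^{\bar r}c_sk^{-s}.$$

Stage $s$ has at most $nk^s$ steps. During this stage at most $2nk^s\leq N/2$ nodes have been seen. So each step is a collision with conditional probability at most $4k^s/\rho$. With $\theta:=2\ln\rho$, successive conditioning gives
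$$\ln\Exp e^{\theta\Xi}\leq\sum_{s=1}^{\bar r}\frac{4n}\rho\,k^{2s}\big(e^{\theta k^{-s}}-1\big).$$
Write $z=k^s$. A term with $z=2$ is at most $16n$. Since $e^x-1\leq xe^x$, each other term is at most $4n\theta z\rho^{2/z-1}$. Here $\rho^{2/z-1}\leq\rho^{-1/3}$ if $3\leq z\leq\ln\rho$, and $\rho^{2/z-1}\leq e^2/\rho$ if $\ln\rho<z\leq\varepsilon\rho$. Summing the two geometric series, we find
$$\ln\Exp e^{\theta\Xi}\leq16n+16n\ln\rho\,\big(\rho^{-1/3}\ln\rho+e^2\varepsilon\big)\leq\tfrac14n\ln\rho,$$
provided that $\varepsilon$ is small enough. By Markov's inequality, $\Prob(\Xi\geq\frac34n)\leq\rho^{-5n/4}$.

There are at most $(e\rho)^n$ sets of size $n$. The total probability of failure is therefore at most
$$\sum_{1\leq n\leq\varepsilon N}\big(e\,(n/N)^{1/4}\big)^n.$$
If $e\varepsilon^{1/4}\leq\frac12$, this tends to zero by dominated convergence.
\end{proof}

\begin{proposition}\label{p-random}
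There is an absolute constant $c\geq1$ such that $G_{N,k}$ has property $(\mathrm S_E)$ with $E=\ell+c+13$, with probability tending to $1$ as $N\to+\infty$, uniformly for $2\leq k\leq N^{1/c}$.
\end{proposition}
\begin{proof}
Choose $c$ so large that $2k^2\sqrt{128\rho\ln(e\rho)}\leq\varepsilon\rho$ whenever $k\geq2$ and $\rho\geq k^c$. For an integer $1\leq n\leq N/k^c$, let $\rho:=N/n$ and let $h=h(n)\geq1$ be the least integer with
\begin{equation}\label{e-h}
k^{2h}\geq128\,\rho\ln(e\rho).
\end{equation}
By the choice of $c$, we have $2nk^{h+1}\leq\varepsilon N$. We claim that, with probability tending to $1$, for all such $n$ it holds
\begin{equation}\label{e-meet}
\Nb_{2h+2-s}(S)\cap\Nb_s(S')\neq\emptyset\qquad\text{whenever }|S|=|S'|=n\text{ and }0\leq s\leq h.
\end{equation}

\emph{Step 1: proof of the claim.} Fix $S,S',s$, and let $q:=h+1-s\geq1$ and $S'':=\Nb_s(S')$. Define
$$X:=\Nb_h(S),\qquad\partial X:=\Sigma_h(S),\qquad Y:=\Nb^-_q(S''),\qquad\partial Y:=\Sigma^-_q(S'').$$
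We determine these sets by breadth-first exploration. We reveal the images, under all $\pi_\nu$, of the nodes of $\Nb_{h-1}(S)$ and of $\Nb_{s-1}(S')$. We then reveal the preimages of the nodes of $\Nb^-_{q-1}(S'')$.

Assume that \eqref{e-growth} holds and that \eqref{e-meet} fails for this triple. Then $\frac14nk^s\leq|S''|\leq2nk^s$, so $k^q|S''|\leq\varepsilon N$. Since $h+1+q=2h+2-s$, we deduce that
\begin{itemize}
\item[(i)] $X\cap Y=\emptyset$, $|\partial X|\geq\frac14nk^h$ and $|\partial Y|\geq\frac1{16}nk^{h+1}$;
\item[(ii)] $\pi_1(\partial X)\cap\partial Y=\emptyset$.
\end{itemize}
It is thus enough to bound the probability that both (i) and (ii) occur.

Event (i) is determined by the revealed values. Each revealed pair $(i,\pi_\nu(i))$ lies in $(X\setminus\partial X)\times X$ or in $Y\times(Y\setminus\partial Y)$. On (i), therefore, no revealed pair starts in $\partial X$ or ends in $\partial Y$. By \eqref{e-h}, the conditional probability of (ii) is at most
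$$\Big(1-\frac{|\partial Y|}N\Big)^{|\partial X|}\leq\exp\Big(-\frac{n\,k^{2h+1}}{64\rho}\Big)\leq(e\rho)^{-4n}.$$
Since $h+1\leq k^{h+1}\leq\rho$, there are at most $(e\rho)^{3n}$ triples $(S,S',s)$ for each $n$. The sum $\sum_{n=1}^N(n/(eN))^n$ tends to zero. Together with Lemma \ref{l-growth}, this proves the claim.

\emph{Step 2: the claim implies $(\mathrm S_E)$.} Let $\Nb_r(S)\cap\Nb_s(S')=\emptyset$, where we may assume $r\geq s$. Let $n_0:=\min\{|S|,|S'|\}$. Replace $S,S'$ by subsets of size $n:=\min\{n_0,\lfloor N/k^c\rfloor\}$.

If $s\leq h$, then \eqref{e-meet} gives $r+s\leq2h+1$. If $s>h$, then \eqref{e-meet} with $h$ in place of $s$ gives $r\leq h+1$. In both cases $r+s\leq2h+2$. We have $\rho\leq2k^cN/n_0$ and $\ln(e\rho)\leq2\ln N$. By minimality of $h$, it follows that $k^{2h-2}\leq2^9k^c(N/n_0)\ln N$. Hence $r+s\leq\log_k(N/n_0)+\ell+c+13$.
\end{proof}

\subsection{Proof of Theorem \ref{t-main}}\label{s-end}

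\begin{proof}
Propositions \ref{p-right} and \ref{p-cut} give (a) with $C_1=C_0+2$, since $N^2>8$. The weights in (a) are admissible for $G$, so the lower bound follows.

For (b), let $E=\ell+c+13$ and recall that $L\geq c\geq1$. By \eqref{e-elem},
$$f(E)\leq F+c+13,\qquad E^2/L\leq2+2(c+13)^2,\qquad K^{L+E+1}\leq N^{(c+16)\log_2K}.$$
Propositions \ref{p-random} and \ref{p-count}, followed by Theorem \ref{t-W}, then give $\tau(G_{N,k})\leq N^{F+C}$ with probability tending to $1$.

This proves the upper bound on the minimum when $k\leq N^{1/c}$ and $N$ exceeds an absolute constant. In all other cases, $L$ is bounded by an absolute constant. We then take the balanced $k$-ary tree, with arrows pointing to the root. It belongs to $\G(N,k)$ and has length at most $L+1$. By Theorem \ref{t-W} and \eqref{e-Wlength}, its consensus time is at most $3TN^2(KN)^{L+1}$. This is at most $N^C$ if $C=C(T,\mu)$ is large enough.
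\end{proof}

\section{Additional results}\label{s-add}

In this section, we show that the exponent $F$ also governs the asymptotic rate of convergence. We then extend the upper bounds to nonlinear systems.

\subsection{Algebraic connectivity}

The Laplacian of a graph $G'$ is the map $x\mapsto\big(\sum_{j:\,i\to j}(x_i-x_j)\big)_i$. Let $\lambda(G')$ be the smallest real part of its eigenvalues, after one copy of $0$ has been removed. When $M$ is the adjacency matrix of $G'$, the exponential rate of \eqref{e-ODE} is $\lambda(G')/N$. We write $G'\supset G$ if $G'$ is obtained from $G$ by adding arrows.

\begin{corollary}
There is an absolute constant $C_2$ such that, for all $N\geq3$ and $k\geq2$,
$$N^{-F-C_2}\leq\max_{G\in\G(N,k)}\ \min_{G'\supset G}\ \lambda(G')\leq N^{-F+C_2}.$$
\end{corollary}
\begin{proof}
Take $T=\mu=1$. The adjacency matrix of each $G'\supset G$ is admissible for $G$. Let $\Phi(t)$ be the corresponding flow on $\R^N$ modulo constant vectors, with the diameter as norm. Then $\|\Phi(t)\|\leq1$, and the spectral radius of $\Phi(t)$ is $e^{-\lambda(G')t/N}$. For $t>\tau(G)$ we have $\|\Phi(t)\|\leq\frac12$. Hence $\lambda(G')\geq N\ln2/\tau(G)$, and Theorem \ref{t-main} gives the lower bound.

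Conversely, given $G$, Theorem \ref{t-main}(a) provides $G'\supset G$ with $\|\Phi(t)\|>\frac12$ at $t=N^{F-C_1}$. Let $n:=N-1$, and let $\varrho$ be the spectral radius of $\Phi(t/n)$. The Cayley--Hamilton theorem gives
$$\frac12<\|\Phi(t/n)^n\|\leq\sum_{j=1}^n\binom nj\varrho^j\leq e^{n\varrho}-1.$$
Thus $\varrho\geq1/(3n)$, which implies $\lambda(G')\leq N^2\ln(3N)/t$.
\end{proof}

\subsection{Nonlinear systems}

Consider the model of \cite{ABR}:
$$\dot x_i=\frac{\lambda_i(x)}N\sum_{j=1}^NM_{ij}(t)\,\phi_{ij}(x_i,x_j)\,(x_j-x_i).$$

\begin{corollary}
Let the weights be admissible for $G$, and assume that $0<\underline m\leq\lambda_i\phi_{ij}\leq\overline m$ along a solution. Then the time needed to halve its diameter satisfies the upper bound of Theorem \ref{t-W}, with $K=e^{2\overline mT}\big(1+\frac1{\underline m\mu T}\big)$. For a suitable $G\in\G(N,k)$, this time is at most $N^{F+C}$, with $C=C(T,\mu,\underline m,\overline m)$.
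\end{corollary}
\begin{proof}
We use the reduction of \cite[Section 2.2]{ABR}. The function $x(t/\overline m)$ solves \eqref{e-ODE} with weights $\lambda_iM_{ij}\phi_{ij}/\overline m$, evaluated at time $t/\overline m$. They are admissible for $G$ with parameters $(\overline mT,\mu\underline m/\overline m)$. Apply Theorems \ref{t-W} and \ref{t-main}, and divide the resulting times by $\overline m$.
\end{proof}

\section{Examples and comparison with the literature}\label{s-ex}

In this section, we show that two standard graphs of small length are far from optimal.

\begin{example}[Trees]
Let $G\in\G(N,k)$ have a node $I$ with no outgoing arrow, and take $\omega$ as in \eqref{e-walks}. For $B:=\{I\}$ we have $Q(B)=+\infty$. The interiors of the complement are $A_r=V\setminus\Nb_r^-(\{I\})$. So $|A_r\cap U|\geq2N/3-2k^r\geq N/4$ for $r\leq L-3$. For $L\geq3$, Proposition \ref{p-right} gives
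$$\tau(G)\geq\frac18\Big(\frac N{128k}\Big)^{\lfloor L\rfloor-3}\geq\frac18N^{L-12}.$$
For the balanced $k$-ary tree we obtain $\tau(G)=N^{L+O(1)}$. Thus \eqref{e-ABR} is sharp for this graph, up to a polynomial factor.
\end{example}

\begin{example}[De Bruijn graphs]
Let $L$ be an integer. The nodes are the $N=k^L$ words of length $L$ in the letters $0,\ldots,k-1$. An arrow deletes the first letter and appends an arbitrary one; loops are discarded. The graph is strongly connected, its in-degrees and out-degrees are at most $k$, and its length is at most $L$.

Let $g:=\lceil\log_k(2L)\rceil$ and assume that $n:=L-g-2\geq1$. Consider the two blocks $0^g10$ and $0^g11$. Let $A$ be the set of words in which one of them occurs, the leftmost occurrence being $0^g10$. Let $B:=V\setminus A$.

At least half of the words $w$ of length $n$ do not contain $0^g$. For such $w$, we have $w0^g10\in A_n$ and $w0^g11\in B_n$. Indeed, the displayed block survives $n$ shifts, and no occurrence of $0^g1$ starts before it. Hence $|A_r|,|B_r|\geq k^n/2$ for all $r\leq n$. Proposition \ref{p-right} with $\omega\equiv1$ gives
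$$\tau(G)\geq\frac18\Big(\frac{k^n}{64k}\Big)^n\geq\frac18N^{L-2g-11}.$$
Together with \eqref{e-ABR}, this shows that $\tau(G)=N^{(1+o(1))L}$ as $L\to+\infty$.
\end{example}

Property $(\mathrm S_E)$, applied to two single nodes with $s=0$, bounds all distances by $L+E+1$. Hence, for fixed $k$, the balanced tree, the de Bruijn graph and (with high probability) $G_{N,k}$ all have length $(1+o(1))L$. Yet $\log_N\tau(G)/L$ tends to $1$ for the first two, and to $2-\sqrt3$ for the third.

\subsection{Comparison with the literature}

The closest work is \cite{ABR}. From it we take the model, the connectivity hypothesis and the idea of propagating exponential barriers along arrows. Cicolani, Continelli and Pignotti \cite{CCP} treat rooted graphs with delays and decaying service. Their contraction estimate also loses a factor of order $N$ for each step to the root. For constant interaction matrices, Cotil \cite{Cotil} replaces the length by the least $r$ such that any two balls $\Nb_r(\{i\})$ meet. In $\G(N,k)$, this number is at least $L/2-1$: by \eqref{e-balls} some ball has at most $2k^r$ nodes, so $N\leq4k^{2r}$. An estimate that loses a factor $N$ per step therefore cannot reach the exponent of Theorem \ref{t-main}, with either parameter.

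It is known that consensus can take exponential time in the worst case \cite{CSM}. It is also known that adding reverse arrows to an acyclic graph can slow convergence \cite{ZCM}. Proposition \ref{p-right} uses this mechanism on both sides of a cut. Olesker-Taylor, Sauerwald and Sylvester \cite{OSS} build two wells in an undirected expander by changing the weights of its existing edges, and obtain a polynomially small spectral gap. Lu, Gamarra and Liu \cite{LGL} study the design of directed graphs with large algebraic connectivity when no other arrows are present. In their setting, all directed trees are optimal among graphs with $N-1$ arrows. To our knowledge, the design problem with arbitrary additional connections has not been considered before.

The two-sided exploration in Proposition \ref{p-random} follows the approach of Bollob\'as and Fernandez de la Vega \cite{BF} to the diameter of random regular graphs. Here it has to hold for all pairs of sets at once. Property $(\mathrm S_E)$ is a disperser property. The factor $\ln N$ behind the term $\ell$ is the analogue of the logarithmic factor in the optimal degree of dispersers \cite{RT}.

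\section{Conclusions}\label{s-concl}

We have determined, up to a polynomial factor, the best consensus time that a graph of in-degree at most $k$ can guarantee for \eqref{e-ODE}, for fixed $T$ and $\mu$. Minimizing the length of the graph does not achieve this optimum. What matters is the sizes of the interiors on both sides of each cut.

Our optimal graphs are random. By Proposition \ref{p-count}, an explicit family with property $(\mathrm S_E)$ and $E=o(L)$ would attain the constant $2-\sqrt3$; we do not know such a family. Another open question is the exact exponent when $k$ is a fixed power of $N$, since the term $O(1)$ is then of leading order.

\end{document}
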